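\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\pun}{\mathsf{pun}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\story}{\mathsf{story}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\cover}{\mathsf{cover}}
\newcommand{\eps}{\varepsilon}

\title{Existence of Exact Finite-Memory Correlated Equilibria\\ in Concurrent Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium analysis reasons about a multi-agent system through the equilibria of a game that models it, so a basic question is whether equilibria exist. In concurrent probabilistic games with reachability goals, payoffs are discontinuous, and the known general existence theorems give only approximate equilibria. We prove that every finite $n$-player game of this kind has an \emph{exact} correlated equilibrium, provided that the controller observes the actions played and has $n+1$ memory states. The controller is obtained by linear programming from the values of $n$ zero-sum games. We then show that a finite controller with private memory can make obedience exactly optimal after every history, in the sense of sequential equilibrium with a controller that may tremble. For memoryless controllers, this notion is the subgame-perfect correlated equilibrium of Rajasekaran, Raskin, and Vardi. A three-player game shows that both results fail for memoryless controllers, and that the second fails if the memory is public.
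\end{abstract}

\section{Introduction}\label{sec:intro}

Many computer systems consist of autonomous agents that act concurrently and pursue their own goals. Equilibrium analysis, or rational verification~\cite{rational}, models such a system as a game and studies the behaviors from which no agent wishes to deviate. It asks two kinds of question. \emph{Verification} checks that a proposed behavior is an equilibrium. \emph{Realizability} asks whether the game has an equilibrium in the first place.

Correlated equilibria~\cite{aumann} suit systems with a central coordinator. A \emph{controller} samples a joint action and privately tells each player his own part of it, and no player can gain by disregarding what he is told. Rajasekaran, Raskin, and Vardi~\cite{RRV} recently studied this concept, together with a subgame-perfect refinement, in concurrent probabilistic games in which every player has a reachability goal. They analyzed the complexity of verification for memoryless controllers and left realizability open. The obstacle they point to is that reachability payoffs are discontinuous in the strategies, so the usual fixed-point arguments do not apply.

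Earlier existence theorems avoid this obstacle by restricting the games or by allowing an error. Turn-based reachability games have exact Nash equilibria, although not always memoryless ones~\cite{ummels}, and deciding whether a memoryless one exists is $\exists\mathbb{R}$-complete~\cite{HS20}. For concurrent games with observed actions, Solan and Vieille~\cite{SV02} proved that correlated $\eps$-equilibria exist for every $\eps>0$. Their theorem was extended to Borel payoffs~\cite{MY15,FS22}, and a recent preprint of Yin~\cite{yin} obtains Nash $\eps$-equilibria in the same generality. Heller~\cite{heller} constructed sequentially rational correlated $\eps$-equilibria in stopping games. One cannot let $\eps$ tend to $0$ in these results. An approximate equilibrium may make progress toward a goal with a probability that vanishes with $\eps$, and then its limit never reaches the goal.

In this paper we show that correlation removes the error. Every finite concurrent reachability game with $n$ players has an exact correlated equilibrium, implemented by a controller that observes the actions played and has $n+1$ memory states (Theorem~\ref{thm:main}). The controller uses one memoryless advice for as long as everyone obeys, and remembers only who disobeyed first. To our knowledge, exact existence was not known even with unbounded memory.

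We then remove empty threats. Every such game has a finite controller under which obedience is exactly optimal after every history, with respect to beliefs that come from vanishing errors of the players and of the controller (Theorem~\ref{thm:sequential}). For memoryless controllers this requirement is the subgame perfection of~\cite{RRV}. Thus both concepts of~\cite{RRV}, extended in this way, are always realizable by controllers that observe actions and have finite private memory. Finally, a three-player game has no Nash equilibrium, no memoryless correlated equilibrium, and no subgame-perfect correlated equilibrium with public memory (Theorem~\ref{thm:limits}).

The outer scheme of our proof is that of Solan and Vieille~\cite{SV02}: play equilibria of the one-shot games whose payoffs are the punishment values, and punish whoever disobeys. The difficulty is that such play can circulate forever without paying the promised values. Earlier constructions pay them up to $\eps$~\cite{SV02,solan18,FS22}. We show that they are paid exactly if each one-shot correlated equilibrium is chosen to have as many successor states as possible. The reason is that a small subsidy cannot bring into use an outcome that no correlated equilibrium uses (Lemma~\ref{lem:subsidy}). This lemma rests on the duality of Hart and Schmeidler~\cite{HS89} and Nau and McCardle~\cite{NM90}, which Viossat~\cite{viossat} used for a related robustness result. Theorem~\ref{thm:sequential} also uses the closed sets of Basu and Weibull~\cite{BW91} and, following Sugaya and Wolitzky~\cite{SW21}, an extra message after which players err more often.

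\section{Preliminaries}\label{sec:prelim}

We use the game model of~\cite{RRV} and add memory to its controllers.

\begin{definition}[Game]
A \emph{game} $G=\langle Q,q_{\sf init},\Pi,A,\cA,\delta,(R_i)_{i\in\Pi}\rangle$ consists of a finite set $Q$ of states, an initial state $q_{\sf init}$, players $\Pi=\{1,\dots,n\}$, a finite set $A$ of actions, non-empty sets $\cA(q,i)\subseteq A$ of available actions, a distribution $\delta(q,a)\in\Dist(Q)$ for every state $q$ and available joint action $a$, and goals $R_i\subseteq Q$. Player~$i$ receives payoff $1$ if the play visits $R_i$, and $0$ otherwise.
\end{definition}

Goals need not be absorbing. A \emph{history} is a sequence $q_0a_0q_1\dots q_t$ of states and available joint actions that starts in $q_{\sf init}$ and uses only transitions of positive probability. For $z:Q\to\mathbb{R}$ we write
\[
z(q,a)=\sum_{q'\in Q}\delta(q,a)(q')\,z(q')
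\]
for the expected value of $z$ after one step. We extend this linearly to $z(q,x)$, where $x$ is a distribution over joint actions. We write $z(q,b,y)$ when the player under discussion plays $b$ and the others play according to the joint distribution $y$.

A \emph{memoryless advice} $D$ assigns to each state a distribution over available joint actions. An \emph{advice against Player~$i$} is defined in the same way for the players other than $i$. Such an advice $Y$ leaves Player~$i$ with a finite Markov decision process. We write $\val_i^Y(q)$ for his optimal probability of visiting $R_i$ from $q$. We use two standard facts~\cite{puterman,BK08}.
\begin{itemize}
\item The function $\val_i^Y$ is the least $z\in[0,1]^Q$ such that $z=1$ on $R_i$ and $z(q)\ge\max_{b}z(q,b,Y(q))$ for $q\notin R_i$. It satisfies these inequalities with equality.
\item Some deterministic memoryless strategy $\pi_i^Y$ is optimal from every state.
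\end{itemize}
At $q\notin R_i$, the action $\pi_i^Y(q)$ necessarily maximizes $\val_i^Y(q,\cdot,Y(q))$. The choices on $R_i$ do not affect the payoff, and we take them to be maximizers too.

\begin{definition}[Controller]
A \emph{controller} has a finite or countable set of memory states, called \emph{modes}, one of which is initial. For each state $q$ and Player~$i$ it has a finite set of \emph{messages}, and each message has an \emph{intended} distribution over $\cA(q,i)$. A round proceeds as follows.
{\bf (1)} The controller samples a tuple of messages from a distribution determined by the mode and the state, and shows each player only his own message.
{\bf (2)} The players act, and everyone, including the controller, observes the joint action and the next state.
{\bf (3)} The controller selects its next mode, possibly at random, from the mode, the state, the messages, the joint action, and the next state.
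\end{definition}

A \emph{recommendation} is a message that is an action and intends that action. A controller is \emph{direct} if all its messages are recommendations. A memoryless advice is then a direct controller with one mode, whose messages are the actions it recommends with positive probability. The controllers that we construct update their modes deterministically.

The players do not see the mode. A \emph{view} of Player~$i$ is a history together with the messages he received along it, including the current one. A \emph{strategy} maps views to distributions over available actions. A player \emph{follows} the controller if he always plays as his current message intends.

\begin{definition}[Correlated Equilibrium]
A controller is a \emph{correlated equilibrium} if, whenever the other players follow it, no strategy gives a player a higher expected payoff than following.
\end{definition}

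Our deviators see the past actions of the others, which those of~\cite{RRV} do not. This only makes the condition stronger.

To require optimality after every history, we must say what a player believes about the mode when he sees something unexpected. We take the usual approach of sequential equilibrium~\cite{KW82}, with a controller that may itself err, as in~\cite{myerson,SW21}. A \emph{perturbation} of a finite controller introduces two kinds of independent error.
\begin{itemize}
\item At the start of a round at state $q$, a \emph{fault} overwrites the mode by $\mu$ with probability $\varphi_q(\mu)\ge 0$, where $\sum_\mu\varphi_q(\mu)<1$. Every message of every player at $q$ must have positive probability in some mode $\mu$ with $\varphi_q(\mu)>0$.
\item On receiving a message $\sigma$ at $q$, Player~$i$ \emph{trembles} with probability $\tau_i(q,\sigma)>0$. He then plays a uniformly random available action. Otherwise he follows.
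\end{itemize}
Under a perturbation every view has positive probability. It therefore determines a \emph{belief}: the conditional distribution of the current mode and the current tuple of messages.

\begin{definition}[Sequential Correlated Equilibrium]\label{def:sequential}
A finite controller is a \emph{sequential correlated equilibrium} if there is a sequence of perturbations, with all error probabilities tending to $0$, such that the following holds at every view of every player. His belief converges, and under the limit belief following is optimal among all his strategies, given that the others follow and no further errors occur.
\end{definition}

Applying the definition in the first round shows that a sequential correlated equilibrium is a correlated equilibrium. For a memoryless advice $D$, the belief is always $D(q)$ conditioned on the player's recommendation. The definition then says that following is optimal after every history, which is the subgame-perfect correlated equilibrium of~\cite{RRV}.

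We also need correlated equilibria of finite one-shot games with payoffs $g_j$. For a triple $d=(j,b,b')$, consisting of a player and two of his actions, let
\[
\Delta_d(a)=\begin{cases}g_j(a[j\mapsto b'])-g_j(a)&\text{if }a[j]=b,\\ 0&\text{otherwise.}\end{cases}
\]
A distribution $x$ over joint actions is a correlated equilibrium if $\sum_a x(a)\Delta_d(a)\le 0$ for all $d$. These distributions form a non-empty polytope~\cite{HS89}.

\section{Constructions}\label{sec:constructions}

Fix a game $G$. We carry out the constructions relative to a set of permitted actions, because Section~\ref{sec:sequential} needs this generality.

A \emph{restriction} $B$ specifies non-empty sets $B_i(q)\subseteq\cA(q,i)$. Restrictions are ordered by componentwise inclusion. Let $B_{-i}(q)=\prod_{j\ne i}B_j(q)$. An advice $Y$ against Player~$i$ is \emph{within $B$} if $Y(q)\in\Dist(B_{-i}(q))$ for all $q$.

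\begin{definition}[Closed Restriction]
Let $\Gamma(B)_i(q)$ be the set of actions that maximize $\val_i^Y(q,\cdot,y)$ over $\cA(q,i)$, for some $y\in\Dist(B_{-i}(q))$ and some advice $Y$ against Player~$i$ within $B$. The restriction $B$ is \emph{closed} if $\Gamma(B)\subseteq B$.
\end{definition}

Intuitively, $\Gamma(B)$ collects the best first moves against opponents who play $y$ now and $Y$ afterwards. The operator $\Gamma$ is monotone, and the restriction $\cA$ that permits every action is closed. Until the end of Section~\ref{sec:deviation} we fix a closed restriction $B$. For Theorem~\ref{thm:main} it suffices to take $B=\cA$.

\subsection{The Punishing Advice $P_i$}

Define a monotone operator $T_i$ on $[0,1]^Q$ by $T_iz(q)=1$ for $q\in R_i$, and otherwise
\begin{equation}\label{eq:T}
T_iz(q)=\min_{y\in\Dist(B_{-i}(q))}\ \max_{b\in\cA(q,i)}z(q,b,y).
\end{equation}
By the Knaster--Tarski theorem there is a least $z$ with $T_iz\le z$, and it is a fixed point. We call it the \emph{punishment value} $m_i$. It is the value of the zero-sum reachability game that Player~$i$ plays against a coalition confined to $B$, although we only use its definition. For every state $q$, let $P_i(q)$ attain the minimum on the right of~\eqref{eq:T} for $z=m_i$.

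\begin{lemma}\label{lem:punish}
We have $\val_i^{P_i}=m_i$. Moreover, for all $q$ and all $y\in\Dist(B_{-i}(q))$, every action that maximizes $m_i(q,\cdot,y)$ over $\cA(q,i)$ belongs to $B_i(q)$.
\end{lemma}

\begin{proof}
We have $m_i=1$ on $R_i$ and $m_i(q)=\max_b m_i(q,b,P_i(q))$ elsewhere, so $\val_i^{P_i}\le m_i$. Taking $y=P_i(q)$ in~\eqref{eq:T} gives $T_i\val_i^{P_i}\le\val_i^{P_i}$, so $m_i\le\val_i^{P_i}$. The second claim follows because $P_i$ is within $B$ and $B$ is closed.
\end{proof}

\subsection{The Advice $D$}

Let $H_q$ be the one-shot game in which Player~$i$ has the actions $B_i(q)$ and the payoff $m_i(q,a)$. Let $X_q$ be its set of correlated equilibria. Call $q'$ a \emph{successor} of $x\in X_q$ if playing $x$ at $q$ leads to $q'$ with positive probability.

For each $q'$ that is a successor of some element of $X_q$, select one such element. Let $D(q)$ be the average of the selected elements. By convexity $D(q)\in X_q$, and by construction
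\begin{equation}\label{eq:max}
\text{every successor of every $x\in X_q$ is a successor of $D(q)$.}
\end{equation}

\begin{lemma}\label{lem:onestep}
Suppose that $D(q)$ recommends $b$ to Player~$i$ with positive probability, and let $y$ be the conditional distribution of the other recommendations. Then $m_i(q,b,y)\ge m_i(q,b',y)$ for all $b'\in\cA(q,i)$. Moreover, $m_i(q,D(q))\ge m_i(q)$ whenever $q\notin R_i$.
\end{lemma}

\begin{proof}
Since $D(q)\in X_q$, the action $b$ maximizes $m_i(q,\cdot,y)$ over $B_i(q)$. By Lemma~\ref{lem:punish} it also does so over $\cA(q,i)$. If $q\notin R_i$, this gives $m_i(q,b,y)\ge T_im_i(q)=m_i(q)$. Averaging over $b$ proves the second claim.
\end{proof}

\subsection{The Controller $\cC$}

The direct controller $\cC$ has the modes $\main,\pun_1,\dots,\pun_n$ and starts in $\main$.
\begin{itemize}
\item In $\main$ it samples recommendations from $D(q)$. It stays in $\main$ if everyone plays as recommended. Otherwise it moves to $\pun_i$, where $i$ is the least player who disobeyed.
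\item In $\pun_i$ it recommends $\pi_i^{P_i}(q)$ to Player~$i$ and samples the other recommendations from $P_i(q)$. It never leaves this mode.
\end{itemize}

\section{Payoffs Under $D$}\label{sec:payoffs}

When everyone follows $D$, the state evolves as a Markov chain on $Q$. Let $u_i(q)$ be the probability that this chain, started at $q$, visits $R_i$. Our goal is to prove that $u_i\ge m_i$.

Lemma~\ref{lem:onestep} says that $m_i$ does not decrease in expectation before $R_i$ is reached. This is not enough, since the chain might stay forever outside $R_i$ among states where $m_i$ is positive. We show that property~\eqref{eq:max} prevents this.

\subsection{Subsidies in One-Shot Games}

\begin{lemma}[Subsidy]\label{lem:subsidy}
Consider a finite one-shot game with payoffs $g_j$. Let $e$ be a non-negative function on joint actions whose expectation is $0$ under every correlated equilibrium. Then there is $\eta_0>0$ with the following property. For every Player~$i$ and every $\eta\in[0,\eta_0]$, the expectation of $e$ is also $0$ under every correlated equilibrium of the game in which $g_i$ is replaced by $g_i+\eta e$.
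\end{lemma}

\begin{proof}
Every non-zero vector $x\ge0$ that satisfies $\sum_a x(a)\Delta_d(a)\le0$ for all $d$ is a positive multiple of a correlated equilibrium. These inequalities therefore imply $\sum_a x(a)e(a)\le0$. By Farkas' lemma there are numbers $\alpha_d\ge0$ such that
\[
\sum_d\alpha_d\Delta_d(a)\ge e(a)\qquad\text{for every joint action }a.
\]
Let $\alpha=\sum_d\alpha_d$, and choose $\eta_0>0$ with $\eta_0\alpha<1$.

Let $\Delta'_d$ be the corresponding functions in the modified game. We have $\Delta'_d(a)=\Delta_d(a)$ unless $d=(i,b,b')$ and $a[i]=b$. In that case
\[
\Delta'_d(a)=\Delta_d(a)+\eta\,e(a[i\mapsto b'])-\eta\,e(a).
\]
Since $e\ge0$, in all cases $\Delta'_d(a)\ge\Delta_d(a)-\eta e(a)$. Hence every correlated equilibrium $x$ of the modified game satisfies
\[
0\ \ge\ \sum_d\alpha_d\sum_a x(a)\Delta'_d(a)\ \ge\ (1-\eta\alpha)\sum_a x(a)e(a).
\]
As $1-\eta\alpha>0$, the expectation of $e$ under $x$ is $0$.
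\end{proof}

The lemma is false for Nash equilibria, as Appendix~\ref{app:example} shows.

\subsection{Bounding Payoffs}

A \emph{bottom component} of the chain is a strongly connected set of states that the chain cannot leave.

\begin{lemma}\label{lem:bottom}
If $C$ is a bottom component and $C\cap R_i=\emptyset$, then $m_i=0$ on $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:onestep}, $m_i(q,D(q))\ge m_i(q)$ for all $q\in C$. So if $q$ maximizes $m_i$ over $C$, then all successors of $D(q)$ do as well. Since $C$ is strongly connected, $m_i$ equals a constant $c$ on $C$. Suppose that $c>0$. For a small $\eta>0$, define
\[
z(q)=\begin{cases}c-\eta&\text{if }q\in C,\\ m_i(q)&\text{otherwise.}\end{cases}
\]
We show that $T_iz\le z$, which contradicts the minimality of $m_i$.

\emph{The choice of $\eta$.} For $q\in C$, let $e_q(a)$ be the probability of leaving $C$ when $a$ is played at $q$. Then
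\begin{equation}\label{eq:subsidy}
z(q,a)=m_i(q,a)+\eta\,e_q(a)-\eta .
\end{equation}
All successors of $D(q)$ lie in $C$. By~\eqref{eq:max}, the function $e_q$ has expectation $0$ under every element of $X_q$. Lemma~\ref{lem:subsidy} therefore applies to $H_q$ and $e_q$, and gives a number $\eta_0(q)>0$.

Next, let $q\in C$ and $b\in\cA(q,i)\setminus B_i(q)$. By Lemma~\ref{lem:punish}, the continuous function
\[
y\ \mapsto\ \max_{b'\in\cA(q,i)}m_i(q,b',y)-m_i(q,b,y)
\]
is positive on the compact set $\Dist(B_{-i}(q))$. Let $\theta>0$ be a common lower bound for these finitely many functions, and let $\theta=1$ if there are none. Choose $\eta>0$ smaller than $c$, than $\theta$, and than every $\eta_0(q)$. Then $z\in[0,1]^Q$. Since $m_i-\eta\le z\le m_i$ and $\eta<\theta$, we also have
\begin{equation}\label{eq:inB}
\max_{b\in\cA(q,i)}z(q,b,y)=\max_{b\in B_i(q)}z(q,b,y)\qquad\text{for all }q\in C,\ y\in\Dist(B_{-i}(q)).
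\end{equation}

\emph{States in $C$.} Let $q\in C$. Replace the payoff of Player~$i$ in $H_q$ by $z(q,\cdot)$, and let $x$ be a correlated equilibrium of the resulting game. By~\eqref{eq:subsidy}, this is the game of Lemma~\ref{lem:subsidy} up to an additive constant, which does not affect equilibria. So $x$ never leaves $C$, and $z(q,x)=c-\eta$.

Let $y$ be the marginal of $x$ on the players other than $i$. For $b\in B_i(q)$, adding the equilibrium inequalities for all of Player~$i$'s switches to $b$ gives $z(q,b,y)\le z(q,x)$. Together with~\eqref{eq:inB} and $q\notin R_i$, this yields
\[
T_iz(q)\le\max_{b\in\cA(q,i)}z(q,b,y)\le c-\eta=z(q).
\]

\emph{States outside $C$.} For $q\notin C$, monotonicity gives $T_iz(q)\le T_im_i(q)=m_i(q)=z(q)$. Hence $T_iz\le z$.
\end{proof}

\begin{lemma}\label{lem:payoff}
For every Player~$i$ and every state $q$, we have $u_i(q)\ge m_i(q)$.
\end{lemma}

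\begin{proof}
Start the chain at $q$ and freeze it when it first visits $R_i$. By Lemma~\ref{lem:onestep}, the expectation of $m_i(q_t)$ is at least $m_i(q)$ for every $t$. Almost surely, the chain either visits $R_i$ or enters a bottom component disjoint from $R_i$. In the first case $m_i(q_t)$ is eventually $1$. In the second it is eventually $0$, by Lemma~\ref{lem:bottom}. By bounded convergence, the expectation of $m_i(q_t)$ tends to $u_i(q)$.
\end{proof}

\section{Absence of a Deviation}\label{sec:deviation}

Call a mode $\mu$ \emph{good for Player~$i$} if the following holds for every state $q$ and every message that $\mu$ sends him at $q$ with positive probability. In the game started at $q$ in mode $\mu$, conditioned on this message, following is optimal for him when the others follow.

\begin{lemma}\label{lem:good}
The modes $\main$ and $\pun_i$ are good for Player~$i$.
\end{lemma}

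\begin{proof}
In $\pun_i$ the others play $P_i$ forever, and Player~$i$ is recommended an optimal strategy against $P_i$.

Now start in $\main$. It suffices to consider a deterministic strategy of Player~$i$, because every strategy is a mixture of such strategies. Couple the play under this strategy with the obedient play until he first disobeys. If he never does, the two plays coincide.

Otherwise, condition on his view in the round of his first disobedience. Let $q$ be the state, $b$ his recommendation, and $b'$ the action he plays. The mode is still $\main$, and recommendations are sampled afresh in every round. So the actions of the others have the conditional distribution $y$ of Lemma~\ref{lem:onestep}. If $R_i$ has already been visited, both plays pay him $1$. If not, the obedient play pays him $u_i(q,b,y)$ in expectation, and Lemmas~\ref{lem:payoff}, \ref{lem:onestep}, and~\ref{lem:punish} give
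\[
u_i(q,b,y)\ \ge\ m_i(q,b,y)\ \ge\ m_i(q,b',y)\ =\ \val_i^{P_i}(q,b',y).
\]
The last term bounds what he gets by disobeying, since the others play $P_i$ from the next round on.
\end{proof}

Since $\main$ is good for every player, $\cC$ is a correlated equilibrium from every initial state.

The construction is effective. Take $B=\cA$ and suppose that $\delta$ is rational. The definition of $m_i$ is a first-order formula over the reals with rational coefficients. By quantifier elimination, the numbers $m_i(q)$ are algebraic and computable. Given these numbers, $P_i(q)$ solves a linear program with at most $|A|+1$ constraints besides non-negativity. Each distribution averaged in $D(q)$ can be found by maximizing the probability of one successor over $X_q$. That program has at most $n|A|^2$ constraints besides non-negativity. In both cases, a basic optimal solution has at most as many non-zero entries as there are such constraints. Finally, $\pi_i^{P_i}$ is found by solving a Markov decision process. We have proved our main result.

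\begin{theorem}\label{thm:main}
Every finite concurrent reachability game with $n$ players has an exact correlated equilibrium, given by a direct controller that observes the actions played and has $n+1$ modes. Each of its distributions can be taken to have support of size $O(n|Q||A|^2)$. If the transition probabilities are rational, such a controller with algebraic probabilities can be computed from the game.
\end{theorem}

The bound on supports is polynomial even when there are exponentially many joint actions, as in the Bayesian network representation of~\cite{RRV}. We claim no polynomial bound on the descriptions of the algebraic numbers.

\section{Sequential Correlated Equilibria}\label{sec:sequential}

The controller $\cC$ may rely on empty threats, since a punisher may be told to take an action that is optimal under no belief. We avoid this by choosing $B$ as small as possible. Every action in $B$ then has a justification, and we arrange the error probabilities so that the player who is recommended the action believes that justification.

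\subsection{Ranking the Actions}

Let $B$ be a \emph{minimal} closed restriction, and construct $P_i$, $D$, and $\cC$ for it. Let $B^0_i(q)$ be the set of actions that $D(q)$ recommends to Player~$i$ with positive probability. Then $B^0$ is a restriction contained in $B$.

Suppose that $B^{k-1}\subsetneq B$ has been defined. By minimality it is not closed. So there are a player $i_k$, a state $s_k$, and an action
\[
b_k\in\Gamma(B^{k-1})_{i_k}(s_k)\setminus B^{k-1}_{i_k}(s_k).
\]
Fix witnesses $y_k$ and $Y_k$ for this membership. They use only actions of $B^{k-1}$, and $b_k$ maximizes $\val_{i_k}^{Y_k}(s_k,\cdot,y_k)$. Obtain $B^k$ by adding $b_k$ to $B^{k-1}_{i_k}(s_k)$. Since $\Gamma(B^{k-1})\subseteq\Gamma(B)\subseteq B$, we have $B^k\subseteq B$. The process ends with $B^K=B$ for some $K\le n|Q||A|$.

The messages for Player~$i$ at $q$ will be the recommendations in $B_i(q)$ and one more message, $\star$. The \emph{rank} of the recommendation $b_k$ to Player~$i_k$ at $s_k$ is $k$. All other messages have rank $0$.

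\subsection{The Controller $\cC^+$}

For each state $q$, fix a mixed Nash equilibrium $\nu(q)$ of the one-shot game with action sets $\cA(q,i)$ and payoffs $u_i(q,\cdot)$. The message $\star$ intends $\nu_i(q)$. The controller $\cC^+$ consists of $\cC$ and the following additional modes.
\begin{itemize}
\item The mode $\free$ sends $\star$ to everyone. The next mode is $\main$, whatever is played.
\item For $1\le k\le K$, the mode $\tail_k$ recommends $\pi_{i_k}^{Y_k}(q)$ to Player~$i_k$ and samples the other recommendations from $Y_k(q)$. The controller stays in this mode.
\item At the state $s_k$, the mode $\story_k$ recommends $b_k$ to Player~$i_k$ and samples the other recommendations from $y_k$. At other states it acts like $\tail_k$. The next mode is $\tail_k$.
\item For $b\in B_i(q)$, the mode $\cover_{i,q,b}$ sends $b$ to Player~$i$ and $\star$ to the others at the state $q$. At other states it acts like $\free$. The next mode is $\main$, whatever is played.
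\end{itemize}
All recommendations belong to $B$. Indeed, if $Y$ is within $B$, then $\pi_i^Y(q)\in\Gamma(B)_i(q)\subseteq B_i(q)$. The new modes cannot be reached from $\main$ without a fault. They serve only to define beliefs.

\begin{lemma}\label{lem:goodplus}
The following modes are good for Player~$i$: $\main$, $\pun_i$, $\free$, and all $\story_k$ and $\tail_k$ with $i_k=i$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good} handles the first two. We may assume that the current state $q$ is not in $R_i$, as otherwise every strategy is optimal.

In $\tail_k$, and in $\story_k$ at states other than $s_k$, Player~$i$ is recommended an optimal strategy against $Y_k$. In $\story_k$ at $s_k$, playing $b$ yields at most $\val_i^{Y_k}(s_k,b,y_k)$. The action $b_k$ maximizes this bound, and following attains it.

After $\free$ the mode is $\main$, where the best he can obtain is $u_i$. So playing $b$ yields at most $u_i(q,b,\nu_{-i}(q))$. Following yields $u_i(q,\nu(q))$, which is at least as large because $\nu(q)$ is a Nash equilibrium.
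\end{proof}

\subsection{Beliefs}

For a large integer $N$, let $\eps_0=1/N$ and $\eps_{k+1}=\eps_k^{\,N}$ for $0\le k\le K$. As $N\to\infty$, the number $\eps_{k+1}$ is negligible compared with every fixed power of $\eps_k$. The $N$-th perturbation has the following errors at state $q$, and no others.
\begin{center}
\begin{tabular}{l|l}
Error & Probability\\ \hline
fault to $\main$, and fault to $\free$ & $\eps_0$ each\\
fault to $\story_k$, if $s_k=q$ & $\eps_k$\\
fault to $\cover_{i,q,b}$, where $b$ has rank $r$ for Player~$i$ at $q$ & $\eps_r^2$\\
tremble after $\star$ & $\eps_0$\\
tremble after a recommendation & $\eps_{K+1}$
\end{tabular}
\end{center}
The faults to $\free$ and to the cover modes give every message positive probability, as a perturbation requires.

Intuitively, a player attributes an unexpected recommendation to a fault into a mode that justifies it. When another player acts unexpectedly, he can suppose that this player received $\star$ and trembled, which goes unpunished. He never concludes that he is being used to punish somebody else.

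\begin{lemma}\label{lem:belief}
At every view of Player~$i$, the probability that his belief assigns to the modes listed in Lemma~\ref{lem:goodplus} tends to $1$ as $N\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:belief}. There are countably many views, and each belief is a distribution on a finite set. By a diagonal argument, all beliefs converge along one subsequence of the perturbations.

Now fix a view of Player~$i$. Given this view and the current mode, the current messages are distributed as that mode prescribes, conditioned on his own message. By Lemmas~\ref{lem:goodplus} and~\ref{lem:belief}, his limit belief is therefore a mixture of situations in which the mode is good for him. If the history has visited $R_i$, every strategy is optimal. If it has not, following is optimal in each of these situations, and hence in their mixture. This verifies Definition~\ref{def:sequential}.

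\begin{theorem}\label{thm:sequential}
Every finite concurrent reachability game with $n$ players has an exact sequential correlated equilibrium in the sense of Definition~\ref{def:sequential}, given by a controller that observes the actions played and has $O(n|Q||A|)$ private modes. In the absence of faults, and whatever the players do, the controller uses at most $n+1$ of these modes and sends only recommendations.
\end{theorem}

\section{Limits of Simpler Controllers}\label{sec:limits}

Our controllers have memory, observe actions, and keep their memory private. We now record what fails for simpler controllers.

A controller has \emph{public memory} if its mode is announced at the start of every round, so that strategies may depend on it. Such a controller is \emph{subgame-perfect} if following is optimal for every player after every history, in every mode that can occur there. A controller is \emph{blind} if its choice of the next mode does not use the joint action played. A memoryless advice is blind and has public memory. So is any advice that depends only on the sequence of visited states.

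\begin{theorem}\label{thm:limits}
There is a finite three-player concurrent reachability game that has
{\bf (1)} no Nash equilibrium,
{\bf (2)} no correlated equilibrium given by a blind controller with public memory, and
{\bf (3)} no subgame-perfect controller with public memory.
Statements (2) and (3) hold even for controllers with countably many modes.
\end{theorem}

The proof is in Appendix~\ref{app:example}. The game is a variant of the cyclic game of Flesch, Thuijsman, and Vrieze~\cite{FTV97}. The idea of destroying its exact equilibria by a bonus for simultaneous quitting is Solan's~\cite{solan01}, and we do not claim (1) as new.

\section{Conclusion}

We have shown that finite concurrent reachability games always have exact correlated equilibria (Theorem~\ref{thm:main}) and exact sequential correlated equilibria (Theorem~\ref{thm:sequential}), when the controller observes actions and has finite private memory. In place of continuity, the proof uses the minimality of the punishment values and linear programming duality. Theorem~\ref{thm:main} also covers non-negative terminal rewards, which after scaling can be simulated by a final chance move.

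It matters that all goals are reachability goals. There are zero-sum games between a reachability player and a safety player in which the former has no optimal strategy~\cite{AHK07}. Such a game has no exact correlated equilibrium, since he would obtain an optimal strategy by simulating the controller and following it.

Several questions remain. We do not know whether a constant number of modes suffices in Theorem~\ref{thm:main}, or whether a blind controller with private memory always suffices. The beliefs in Theorem~\ref{thm:sequential} rely on faults of the controller, and we do not know whether trembles of the players alone are enough. We have also not addressed the complexity of deciding whether a given game has a memoryless correlated equilibrium.

\appendix

\section{Proof of Lemma~\ref{lem:belief}}\label{app:belief}

Fix a view of Player~$i$, with history $q_0a_0\dots q_t$ and messages $\sigma_0,\dots,\sigma_t$. An \emph{explanation} of this view specifies, for each round $\ell\le t$, which fault occurred, if any, and a tuple of messages whose $i$-th component is $\sigma_\ell$. Since $\cC^+$ updates deterministically, an explanation determines the mode in every round. There are finitely many explanations.

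Given an explanation, let $w_\ell$ be the product of three probabilities:
\begin{itemize}
\item the probability of the specified fault, or of no fault, in round $\ell$;
\item the probability of the specified messages in the resulting mode;
\item if $\ell<t$, the probability that the players other than $i$ play their components of $a_\ell$, given their messages.
\end{itemize}
The \emph{weight} of the explanation is $w_0\cdots w_t$. The probabilities of the transitions and of Player~$i$'s own actions are the same in all explanations. So the conditional probability of an explanation, given the view, is proportional to its weight.

It suffices to prove the following. If an explanation of positive weight ends in a mode that is not listed in Lemma~\ref{lem:goodplus}, then the ratio of its weight to that of some other explanation tends to $0$.

\paragraph*{Plain rounds.}
We first describe one way to explain each round, which we call \emph{plain}. Let $r$ be the rank of $\sigma_\ell$. Below, $\kappa\in(0,1]$ is a constant independent of $N$.

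For $\ell<t$, take a fault to $\free$ if $\sigma_\ell=\star$, and a fault to $\cover_{i,q_\ell,\sigma_\ell}$ otherwise. Every other player receives $\star$, so he plays his observed action with probability at least $\eps_0/|A|$. Hence
\[
w_\ell\ \ge\ \eps_r^2\,(\eps_0/|A|)^{n-1}\ \ge\ \kappa\,\eps_r^{\,n+1}.
\]

For $\ell=t$, take a fault to $\free$ if $\sigma_t=\star$, to $\main$ if $\sigma_t$ is a recommendation of rank $0$, and to $\story_r$ if $r\ge1$. In each case the mode sends, with a positive probability independent of $N$, some tuple whose $i$-th component is $\sigma_t$. Choose such a tuple. Then
\[
w_t\ \ge\ \kappa\,\eps_r .
\]

A plain round begins with a fault, so these bounds do not depend on earlier rounds. We may therefore replace any final segment of an explanation by plain rounds, leaving the earlier factors unchanged.

\paragraph*{The three cases.}
Consider an explanation of positive weight whose mode in round $t$ is not listed in Lemma~\ref{lem:goodplus}.

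\begin{enumerate}
\item \emph{The mode is $\pun_j$ with $j\ne i$.} No fault leads to this mode, so Player~$j$ disobeyed a recommendation in an earlier round. The weight is thus at most $\eps_{K+1}$. The explanation in which all rounds are plain has weight at least $(\kappa\eps_K^{\,n+1})^{t+1}$. The ratio tends to $0$.

\item \emph{The mode is a cover mode.} No update leads to such a mode, so it was entered by a fault in round $t$. Let $r$ be the rank of $\sigma_t$. If the mode recommends an action to Player~$i$, then it is $\cover_{i,q_t,\sigma_t}$ and $w_t\le\eps_r^2$. Otherwise $\sigma_t=\star$ and $r=0$, and again $w_t\le\eps_0^2=\eps_r^2$. Making round $t$ plain replaces this factor by one that is at least $\kappa\eps_r$. The ratio tends to $0$.

\item \emph{The mode is $\story_k$ or $\tail_k$ with $i_k\ne i$.} The last fault was a fault to $\story_k$, say in round $\ell$. Hence $w_\ell\cdots w_t\le\eps_k$. The messages $\sigma_\ell,\dots,\sigma_t$ were sampled from $y_k$ and $Y_k$, so their ranks are at most $k-1$. Making the rounds $\ell,\dots,t$ plain replaces this product by one that is at least $(\kappa\eps_{k-1}^{\,n+1})^{t+1}$. The ratio tends to $0$.
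\end{enumerate}

These cases cover all modes that are not listed in Lemma~\ref{lem:goodplus}. \qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:example}

\paragraph*{The game.}
For $p\in\{\frac12,1\}$, the game $G_p$ has three players, numbered modulo $3$, and one non-terminal state $s$. At $s$ each player either \emph{waits} or \emph{quits}.
\begin{itemize}
\item If everyone waits, the game stays at $s$.
\item If only Player~$k$ quits, then with probability $1-p$ his attempt fails and the game stays at $s$. With probability $p$ the game ends, with reward $1$ for Player~$k$, reward $8$ for Player~$k+1$, and reward $0$ for Player~$k-1$.
\item If at least two players quit, the game ends, with reward $2$ for each quitter and $8$ for a player who waited.
\end{itemize}
A play that never ends gives everyone $0$. To obtain a reachability game, introduce a sink $s_X$ for each $X\subseteq\{1,2,3\}$, and let $R_k=\{s_X:k\in X\}$. Ending with rewards $(r_1,r_2,r_3)$ means moving to $s_X$, where each $k$ belongs to $X$ independently with probability $r_k/8$. We measure payoffs in rewards below.

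The game of the theorem begins with a chance move that selects $G_1$ or $G_{1/2}$, each with probability $\frac12$. Both are reached with positive probability, so it suffices to prove (1) and (3) for $G_1$, and (2) for $G_{1/2}$.

\paragraph*{Stable modes.}
Fix a controller with public memory for $G_p$. We say that a player is \emph{told to quit} if following his message, including any random draw that it intends, makes him quit. Let $v_k(\mu)$ be the expected reward of Player~$k$ from state $s$ and mode $\mu$ when everyone follows. Let $V_k(\mu)$ be the supremum of his expected reward over all his strategies when the others follow. Call $\mu$ \emph{stable} if $v_k(\mu)=V_k(\mu)$ for all $k$. We use two observations.
\begin{enumerate}
\item[(a)] By quitting in every round, Player~$k$ ensures that
\[
V_k(\mu)\ \ge\ 1+\Pr[\text{$\mu$ tells some other player to quit}].
\]
\item[(b)] Suppose that $\mu$ is stable and that, when everyone follows, the next round starts at $s$ in mode $\mu'$ with positive probability. Then $\mu'$ is stable. Otherwise some player would gain at $\mu$ by deviating when $\mu'$ is announced.
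\end{enumerate}

\begin{lemma}\label{lem:noone}
No stable mode $\mu$ satisfies $V_k(\mu)=1$ for any $k$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ does. By (a), it never tells a player other than $k$ to quit. So $v_k(\mu)=1$ is an average of the reward $1$ and of the values $v_k(\mu')$ at the modes $\mu'$ that can come next when everyone follows. These modes are stable by (b), so $v_k(\mu')=V_k(\mu')\ge1$ by (a). Hence all of them satisfy $V_k(\mu')=1$. By induction, nobody but Player~$k$ ever quits. Then $v_{k-1}(\mu)=0$, while $V_{k-1}(\mu)\ge1$ by (a). This contradicts stability.
\end{proof}

\begin{lemma}\label{lem:refuse}
Suppose that $p=1$ or that the controller is blind, and let $\mu$ be stable. Then $\mu$ never tells two players to quit together. If it tells Player~$k$ to quit with positive probability, then the mode $\mu''$ reached when he refuses satisfies $V_k(\mu'')=1$ almost surely.
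\end{lemma}

\begin{proof}
Consider the following deviation for each player. If told to quit in the current round, he waits, and afterwards he plays arbitrarily close to optimally. If told to wait, he follows. By stability, the sum of the three expected gains is at most $0$. We split this sum according to the set $J$ of players who are told to quit. By (a), a deviator's continuation at $s$ is worth at least $1$.

If $J=\emptyset$, all gains are $0$. If $|J|=3$, each player gains $6$. If $J=\{k,k+1\}$, then Player~$k$ gains at least $(1-p)-2$, and Player~$k+1$ gains at least $8p+(1-p)-2$. Together they gain at least $6p-2>0$.

If $J=\{k\}$, let $\mu'$ be the mode reached after a failed attempt. Player~$k$ gains
\[
\mathbb{E}[V_k(\mu'')]-p-(1-p)\,\mathbb{E}[v_k(\mu')].
\]
If $p=1$, the last term is absent. If the controller is blind, then $\mu'$ and $\mu''$ have the same distribution. In both cases the gain is at least $p\,(\mathbb{E}[V_k(\mu'')]-1)\ge0$.

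Every set $J$ thus contributes a non-negative amount, so every contribution is $0$. Both claims follow.
\end{proof}

\paragraph*{The three statements.}
In each case we suppose that an equilibrium exists. Its initial mode is then stable and gives every player at least $1$. So obedient play reaches, with positive probability, a mode $\mu$ that tells some Player~$k$ to quit with positive probability. This mode is stable by (b). By Lemmas~\ref{lem:noone} and~\ref{lem:refuse}, we reach a contradiction once we show that the mode $\mu''$ after his refusal is stable.

For (3), take $p=1$. Subgame perfection says directly that $\mu''$ is stable.

For (2), take $p=\frac12$. The mode $\mu''$ is distributed like the mode after a failed attempt, which is stable by (b).

For (1), take $p=1$. A history that ends at $s$ is determined by its length. So a Nash equilibrium gives a correlated equilibrium whose public mode is the round number and whose recommendations are independent. By Lemma~\ref{lem:refuse} and independence, only Player~$k$ can be told to quit in $\mu$. He is not told so with probability $1$, since $v_{k-1}(\mu)\ge1$. Obedient play therefore reaches the next round with positive probability, and $\mu''$ is stable by (b). \qed

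\paragraph*{An illustration.}
In $G_1$, every player's punishment value at $s$ is $1$, and the others enforce it by waiting. Let a controller tell one uniformly random player to quit, and tell everyone to wait forever if he refuses. A player who is told to quit can obtain $1$ and no more, whatever he does. A player who is told to wait expects $4$ from waiting and $2$ from quitting. This is an exact correlated equilibrium.

The same game shows that Lemma~\ref{lem:subsidy} fails for Nash equilibria. Consider $H_s$ with all actions permitted. The computation in Lemma~\ref{lem:refuse} excludes simultaneous quitting. If only Player~$k$ quits with positive probability, then Player~$k-1$ gets less than $1$ and prefers to quit. So the only Nash equilibrium is for everyone to wait. Any positive subsidy to one player for ending the game destroys this equilibrium, so every Nash equilibrium of the subsidized game ends the play with positive probability.

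\end{document}
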